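Claude

*Autonomous unpublished manuscript*

*Research Article*

# Divergence of a Viscosity Iteration for Accretive Operators on Domains with the Fixed Point Property

Hu and Wang stated that two viscosity schemes converge strongly to a common zero of finitely many accretive operators. They assumed a strictly convex space with uniformly Gâteaux differentiable norm and a domain on which every nonexpansive self-mapping has a fixed point, but not reflexivity. We show that these hypotheses do not suffice, even for one compact linear operator on the unit ball of a locally uniformly convex renorming of James' space with the weak\* fixed point property. We then characterize the Banach spaces having a subspace that can be renormed to carry a linear counterexample. Among spaces with a basis and the alternating Banach–Saks property, the statement holds in all equivalent norms if and only if the space is reflexive.

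## 1. Introduction

Throughout, $E$ is a real Banach space, $J$ is its normalized duality map, and $C\subset E$ is nonempty, closed and convex. The set $C$ has the *fixed point property* (FPP) if every nonexpansive $U:C\to C$ has a fixed point. An operator $A$ is *accretive* if its resolvents $J_r=(I+rA)^{-1}$, $r>0$, are single-valued and nonexpansive. It is *m-accretive* if they are also defined on all of $E$. Its zero set is $\mathcal N(A)$.

We consider accretive operators $A_1,\dots,A_N$ with
$$\operatorname{cl}D(A_i)\subset C\subset\bigcap_{r>0}R(I+rA_i),\qquad F:=\bigcap_{i=1}^N\mathcal N(A_i)\ne\emptyset. \tag{1.1}$$
Put $S_r=a_0I+\sum_{i=1}^Na_i(I+rA_i)^{-1}$, where $a_0,\dots,a_N>0$ have sum $1$.

In 1980, Reich [13] proved strong convergence of resolvents in uniformly smooth spaces. Takahashi and Ueda [18] treated reflexive spaces with uniformly Gâteaux differentiable norm whose weakly compact convex sets have the FPP. Zegeye and Shahzad [20] and Hu and Liu [5] later studied Halpern iterations for the averages $S_r$.

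In 2009, Hu and Wang [6] considered, for a contraction $f:C\to C$, the schemes
$$x_t=tf(x_t)+(1-t)S_{r_t}x_t,\qquad t\in(0,1), \tag{1.2}$$
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big),\qquad x_1\in C. \tag{1.3}$$
Here $\alpha_n,\beta_n\in(0,1)$ and $r_n,r_t>0$, and we assume
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<\liminf\beta_n\le\limsup\beta_n<1,\quad\lim_{n\to\infty} r_n=\lim_{t\to0}r_t=r>0. \tag{1.4}$$
Their Theorems 3.1 and 3.3 contain the following assertion.

**Statement HW.** *Let $E$ be strictly convex with uniformly Gâteaux differentiable norm, and let $C$ have the FPP. Under (1.1) and (1.4), both schemes converge strongly to a point of $F$.*

No weak compactness is assumed. This matters, because the FPP does not imply weak compactness [4, 9, 10]. A recent preprint [12], which we do not use, announces that every bounded closed convex subset of a reflexive space has the FPP. It leaves untouched the question raised by Statement HW: can the FPP of the domain replace reflexivity?

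The closest negative result we know is due to Fonf, Lin and Wojtaszczyk [3]; see also [11]. They showed that every nonreflexive space with a basis carries a power-bounded operator that is not mean ergodic. Such an operator is nonexpansive in an equivalent norm, but their construction provides neither smoothness nor a domain with the FPP. We show that the following condition decides when both can be added.

Call a bounded sequence $\{e_n\}$ *alternating null* if
$$\lim_{k\to\infty}\frac1k\sup_{n_1<\dots<n_{2k}}\Big\|\sum_{j=1}^{2k}(-1)^je_{n_j}\Big\|=0. \tag{1.5}$$
A Banach space has *property* (A) if it contains an alternating null sequence with no weakly convergent subsequence.

Our results are as follows.

1. Statement HW is false. It fails with $\dim E^{**}/E=1$, with $C$ the unit ball, and with all weak\* compact convex sets having the FPP (Theorem 3.2).
2. A Banach space has a subspace that can be renormed to carry a linear counterexample if and only if it has property (A) (Theorem 3.4). Without (A), Statement HW holds for restrictions of linear m-accretive operators, and the FPP is not needed (Corollary 3.5).
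3. For spaces with a basis and the alternating Banach–Saks property, Statement HW holds in all equivalent norms exactly when the space is reflexive (Corollary 3.6).

## 2. Preliminaries and Lemmas

For a nonexpansive $T:C\to C$ and $\lambda>0$, write $R_\lambda=(I+\lambda(I-T))^{-1}:C\to C$.

If $C$ is bounded, every nonexpansive $U:C\to C$ has an *approximate fixed point sequence* $\{z_n\}$, meaning that $z_n-Uz_n\to0$. For such a sequence, each set
$$\{z\in C:\limsup_n\|z_n-z\|\le\rho\} \tag{2.1}$$
is closed, convex and $U$-invariant. If nonempty, it therefore contains another approximate fixed point sequence.

**Lemma 2.1** (Šmulian; see [2, Section II.6]). *The following are equivalent.*

(i) *The norm of $E$ is uniformly Gâteaux differentiable.*

(ii) *$J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets.*

(iii) *If $\{\psi_l\},\{\chi_l\}\subset E^*$ are bounded and $2\|\psi_l\|^2+2\|\chi_l\|^2-\|\psi_l+\chi_l\|^2\to0$, then $\psi_l-\chi_l\to0$ in the weak\* topology.*

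**Lemma 2.2** (see [17, 19]).

(i) *Let $\{x_n\},\{w_n\}$ be bounded and $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$, with $\beta_n$ as in (1.4). If $\limsup(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $x_n-w_n\to0$.*

(ii) *If $s_n\ge0$, $s_{n+1}\le(1-\delta_n)s_n+\delta_n\xi_n$, $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup\xi_n\le0$, then $s_n\to0$.*

The next lemma collects standard arguments from [6, 16, 18]. It is used only for the positive parts of the corollaries.

**Lemma 2.3.** *Let $E$ be strictly convex with uniformly Gâteaux differentiable norm. Assume (1.1) and (1.4), and put $T=S_r$. If $\lim_{\lambda\to\infty}R_\lambda u$ exists for every $u\in C$, then (1.2) and (1.3) converge strongly to a point of $F$. These limits exist if $E$ is reflexive.*

*Proof.* Each $S_s$ is nonexpansive with $\operatorname{Fix}(S_s)=F$ by [6, Lemma 2.6]. The resolvent inequality $\|J_sy-J_ry\|\le|1-r/s|\,\|y-J_sy\|$ shows that $S_s\to T$ uniformly on bounded sets as $s\to r$.

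The map $Q=\lim R_\lambda:C\to F$ is nonexpansive. Let $v=Qf(v)$ and $u=f(v)$. If $\{y_n\}\subset C$ is bounded and $y_n-Ty_n\to0$, accretivity of $I-T$ gives $\limsup_n\langle u-R_\lambda u,J(y_n-R_\lambda u)\rangle\le0$. Letting $\lambda\to\infty$ and using Lemma 2.1(ii), we obtain
$$\limsup_n\langle u-v,J(y_n-v)\rangle\le0. \tag{2.2}$$

Let $\kappa$ be the contraction constant of $f$. Both schemes stay within $\max\{\|x_1-v\|,\|u-v\|/(1-\kappa)\}$ of $v$. Since $x_t-Tx_t\to0$ and $(1-\kappa)\|x_t-v\|^2\le\langle u-v,J(x_t-v)\rangle$, (2.2) gives $x_t\to v$.

For (1.3), put $y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n$ and $w_n=S_{r_n}y_n$. Then $w_n-Tx_n\to0$, so Lemma 2.2(i) gives $y_n-Ty_n\to0$. Moreover,
$$\|x_{n+1}-v\|^2\le\big(1-(1-\kappa)(1-\beta_n)\alpha_n\big)\|x_n-v\|^2+2(1-\beta_n)\alpha_n\langle u-v,J(y_n-v)\rangle.$$
By (2.2) and Lemma 2.2(ii), $x_n\to v$.

Finally, let $E$ be reflexive, $u\in C$, $\lambda_n\to\infty$ and $z_n=R_{\lambda_n}u$. For a Banach limit LIM, the minimizers on $C$ of $z\mapsto\operatorname{LIM}\|z_n-z\|^2$ form a nonempty closed convex $T$-invariant set. Its unique point $q$ nearest to a given point of $F$ is fixed by $T$. Differentiating at $q$ gives $\operatorname{LIM}\langle u-q,J(z_n-q)\rangle\le0$. Accretivity gives
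$$\|R_\lambda u-p\|^2\le\langle u-p,J(R_\lambda u-p)\rangle\qquad(p\in F).$$
Hence a subsequence of $\{z_n\}$ converges to $q$. For two such limits $q,q'$, the last inequality yields $2\|q-q'\|^2\le\|q-q'\|^2$. Thus $R_\lambda u$ converges. □

We now describe the setting of the examples. A *summing decomposition* of a Banach space $X$ consists of a Schauder decomposition into finite-dimensional subspaces $X_n$, a functional $\varphi\in X^*$, and an alternating null sequence $e_n\in X_n$ with $\varphi(e_n)=1$.

Let $\Pi_n$ be the partial sum projections, with $\Pi_0=0$. Define
$$x(j)=\varphi(\Pi_jx),\qquad P_nx=x-\Pi_{n-1}x+x(n-1)e_n. \tag{2.3}$$
The $P_n$ are uniformly bounded, $P_1=I$, and $x(j)\to\varphi(x)$. For $x\in X_i$ we have $P_nx=x$ if $n\le i$, and $P_nx=\varphi(x)e_n$ if $n>i$. Consequently
$$P_nP_m=P_{\max(n,m)},\qquad P_ne_i=e_{\max(n,i)},\qquad\varphi\circ P_n=\varphi. \tag{2.4}$$

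To each *level* $i\ge1$ we attach:

- the vector $e_i-e_{i+1}$ and a basis of $X_i\cap\ker\varphi$;
- the functional $x\mapsto x(i)$ and the functionals $h\circ(\Pi_i-\Pi_{i-1})$, where $h$ runs through a basis of $\{h\in X_i^*:h(e_i)=0\}$.

List these vectors as $\{d_\nu\}$ and these functionals as $\{g_\nu\}$, in order of level. The $d_\nu$ together with $e_1$ span a dense subspace, and the $g_\nu$ separate points. For $d$ and $g$ of level $i$,
$$P_nd=d,\quad g\circ P_n=g\quad(n\le i);\qquad P_nd=0,\quad g\circ P_n=0\quad(n>i). \tag{2.5}$$

The next lemma is the main step. Renorming by sums of squares is classical [2]. The difficulty is to obtain smoothness in the direction $e_1$ while keeping every $P_n$ nonexpansive.

**Lemma 2.4.** *Let $(X,|\cdot|)$ have a summing decomposition in which every $P_n$ is nonexpansive. For each $\varepsilon>0$ there is a strictly convex, uniformly Gâteaux differentiable norm with $|x|\le\|x\|\le(1+\varepsilon)|x|$ in which every $P_n$ is nonexpansive.*

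*Proof.* Put $e_\infty=0$ and
$$\Sigma_k=\Big\{\sum_{j=1}^k(-1)^{j-1}e_{i_j}:1\le i_1\le\dots\le i_k\le\infty\Big\},\qquad\sigma_k=\sup_{x\in\Sigma_k}|x|.$$
Cancelling equal neighbouring indices and using (1.5), we see that $\sigma_k=o(k)$. Also
$$0,e_1\in\Sigma_k,\qquad P_n\Sigma_k\subset\Sigma_k,\qquad e_1-\Sigma_k\subset\Sigma_{k+1}.$$
For $\psi\in X^*$, let $V_k(\psi)=\sup_{x\in\Sigma_k}\psi(x)$. This function is sublinear and weak\* lower semicontinuous. It satisfies $0\le V_k(\psi)\le\sigma_k|\psi|$ and $V_k(P_n^*\psi)\le V_k(\psi)$.

The inclusion $e_1-\Sigma_k\subset\Sigma_{k+1}$, used twice, gives
$$\psi(e_1)+V_k(-\psi)\le V_{k+1}(\psi)\le\psi(e_1)+V_{k+2}(-\psi).$$
Subtract the left side and sum over $k=2,4,\dots,2p$. The upper bounds telescope, so
$$0\le\frac1p\sum_{j=1}^p\big(V_{2j+1}(\psi)-V_{2j}(-\psi)\big)-\psi(e_1)\le\frac{\sigma_{2p+2}}p\,|\psi|. \tag{2.6}$$
Thus the values $V_k(\pm\psi)$ determine $\psi(e_1)$, uniformly on bounded sets.

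Normalize $|d_\nu|=|g_\nu|=1$. For $\eta>0$, define
$$M(\psi)^2=|\psi|^2+\eta\sum_{k\ge1}\frac{V_k(\psi)^2+V_k(-\psi)^2}{2^k\sigma_k^2}+\eta\sum_{\nu\ge1}2^{-\nu}\psi(d_\nu)^2. \tag{2.7}$$
Then $M$ is a weak\* lower semicontinuous norm with $|\psi|^2\le M(\psi)^2\le(1+3\eta)|\psi|^2$. Hence it is dual to an equivalent norm $\|\cdot\|_0$ on $X$. No term of (2.7) increases under $P_n^*$, so $P_n$ is nonexpansive for $\|\cdot\|_0$.

Suppose that $\{\psi_l\},\{\chi_l\}$ are bounded and $2M(\psi_l)^2+2M(\chi_l)^2-M(\psi_l+\chi_l)^2\to0$. Every nonnegative sublinear $q$ satisfies
$$2q(\psi)^2+2q(\chi)^2-q(\psi+\chi)^2\ge(q(\psi)-q(\chi))^2. \tag{2.8}$$
Therefore $V_k(\pm\psi_l)-V_k(\pm\chi_l)\to0$ for every $k$. The parallelogram identity, applied to the last sum in (2.7), gives $(\psi_l-\chi_l)(d_\nu)\to0$ for every $\nu$. Letting first $l\to\infty$ and then $p\to\infty$ in (2.6), we also get $(\psi_l-\chi_l)(e_1)\to0$. So $\psi_l-\chi_l$ is weak\* null, and $\|\cdot\|_0$ is uniformly Gâteaux differentiable by Lemma 2.1.

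Finally, set
$$\|x\|^2=(1+3\eta)\|x\|_0^2+\eta\sum_\nu2^{-\nu}g_\nu(x)^2. \tag{2.9}$$
This norm is strictly convex because the $g_\nu$ separate points. The last sum adds a bounded linear operator to the duality map, so Lemma 2.1(ii) still holds. By (2.5), each $P_n$ is nonexpansive. Since $|x|^2\le\|x\|^2\le(1+4\eta)|x|^2$, it suffices to take $\eta$ small. □

The operator in the next lemma is of the kind used in [3].

**Lemma 2.5.** *Let $E$ have a summing decomposition with nonexpansive $P_n$. Suppose that $C$ is invariant under every $P_n$ and contains $0$ and a point $u$ with $\varphi(u)\ne0$. Then*
$$A=I-\sum_{n\ge1}2^{-n}P_n$$
*is compact, linear and m-accretive, and $A_i=iA|_C$ satisfy (1.1) with $F=\{0\}$. For $f\equiv u$, the following hold.*

(i) *Under (1.4), for every $x_1\in C$, neither $\{x_n\}$ nor $\{x_t\}$ (as $t\to0$) has a weak cluster point.*

(ii) *If $x_1=u$, then $\varphi(x_n)=\varphi(x_t)=\varphi(u)$ for all $n$ and $t$, for arbitrary $\alpha_n,\beta_n\in[0,1]$ and $r_n,r_t>0$.*

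*Proof.* The operator $W=\sum2^{-n}P_n$ is nonexpansive and preserves $C$. So $A=I-W$ is m-accretive, and its resolvents
$$J_s=\frac1{1+s}\sum_{l\ge0}\Big(\frac s{1+s}\Big)^lW^l$$
preserve $C$. Each $I-P_n$ has finite rank, so $A$ is compact. If $g=g_\nu$ has level $j$, then $g\circ A=2^{-j}g$ by (2.5). Hence $\mathcal N(A)=\{0\}$, and (1.1) follows.

Since $\varphi\circ S_s=\varphi$, we have
$$\varphi(x_t)=\varphi(u),\qquad\varphi(x_{n+1}-u)=\big(1-(1-\beta_n)\alpha_n\big)\varphi(x_n-u).$$
This proves (ii). It also shows that $\varphi(x_n)\to\varphi(u)$ under (1.4).

For $g$ as above, $g\circ S_s=\theta(s)g$, where $\theta(s)=a_0+\sum_ia_i/(1+is2^{-j})$. Under (1.4), both $\theta(r_n)$ and $\theta(r_t)$ are eventually at most some $\theta<1$. Then
$$|g(x_t)|\le\frac{t|g(u)|}{1-\theta},\qquad|g(x_{n+1})|\le\big(\beta_n+(1-\beta_n)\theta\big)|g(x_n)|+\alpha_n|g(u)|.$$
Thus $g(x_t)\to0$ and $g(x_n)\to0$. A weak cluster point $x$ would satisfy $g_\nu(x)=0$ for all $\nu$, so $x=0$. It would also satisfy $\varphi(x)=\varphi(u)\ne0$, a contradiction. □

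It remains to find a domain with the FPP. In the space $c$ with its usual norm, Gallagher, Lennard and Popescu [4] obtained a non-weakly compact set with the FPP by means of hyperconvexity. We need an argument that survives renorming.

**Lemma 2.6.** *Let $E$ have a summing decomposition. Suppose that*
$$\sup_j|x(j)|\le\|x\|\le\frac32\max\Big\{\sup_j|x(j)|,\ \frac13\sum_j|c_j|\Big\} \tag{2.10}$$
*whenever $x=\sum c_je_j$ and $\sum|c_j|<\infty$. Then the bounded closed convex set*
$$C_0=\Big\{\sum c_je_j:c_j\ge0,\ \sum c_j\le1\Big\}$$
*has the FPP.*

*Proof.* Let $U:C_0\to C_0$ be nonexpansive, and let $z_n=\sum_jc_{n,j}e_j$ be an approximate fixed point sequence. Pass to a subsequence such that $c_{n,j}\to c_j$ for all $j$ and $\varphi(z_n)\to s$. Put
$$w=\sum c_je_j,\qquad m=s-\varphi(w),\qquad v=w+\frac m2e_1.$$
By Fatou's lemma $m\ge0$. Since $s\le1$, we have $v\in C_0$.

Dominated convergence gives $\sum_j(c_j-c_{n,j})^+\to0$. Hence $z_n-w-y_n\to0$, where $y_n=\sum_j(c_{n,j}-c_j)^+e_j$, and $\varphi(y_n)\to m$.

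Since $0\le y_n(j)\le\varphi(y_n)$, the vector $x=y_n-\frac m2e_1$ satisfies $\sup_j|x(j)|\le m/2+o(1)$. The absolute values of its coefficients sum to at most $3m/2+o(1)$. By (2.10), $v$ belongs to the invariant set
$$K=\{z\in C_0:\limsup_n\|z_n-z\|\le3m/4\}.$$
This set has diameter at most $3m/2$, so $\|Uv-v\|\le3m/2$.

For $z\in K$, the left inequality in (2.10) gives $|z(j)-w(j)|\le3m/4$. Letting $j\to\infty$, we obtain
$$\varphi(z)\le\varphi(w)+3m/4=s-m/4.$$

Now repeat the construction with an approximate fixed point sequence in $K$, and continue inductively. This produces $s_p,m_p,v_p$ with
$$0\le s_{p+1}\le s_p-\tfrac14m_p,\qquad\|v_{p+1}-v_p\|\le\tfrac34m_{p+1}+\tfrac32m_p,\qquad\|Uv_p-v_p\|\le\tfrac32m_p.$$
The first inequality gives $\sum m_p\le4$. So $\{v_p\}$ converges, and its limit is a fixed point of $U$. □

## 3. Main Results

We say that $E$ *carries a linear counterexample* on $C$ if the following hold.

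(i) $E$ is strictly convex with uniformly Gâteaux differentiable norm, and $C$ is bounded and has the FPP.

(ii) There are a compact linear m-accretive operator $A$ on $E$ and a constant map $f:C\to C$ such that, for every $N\ge1$, the operators $A_i=iA|_C$ satisfy (1.1) with $F=\{0\}$.

(iii) For all weights $a_i$, all parameters satisfying (1.4), and all $x_1\in C$, neither (1.2) nor (1.3) has a weak cluster point.

**Theorem 3.1.** *Every Banach space $X$ with a summing decomposition has an equivalent norm in which it carries a linear counterexample.*

*Proof.* Let $B=\sup_n\|e_n\|_X$ and
$$|x|=\max\Big\{\sup_j|x(j)|,\ \frac1{3B}\sup_n\|P_nx\|_X\Big\}.$$
This is an equivalent norm. By (2.4) and (2.5), every $P_n$ is nonexpansive for it. If $x=\sum c_je_j$, then $\|P_nx\|_X\le B\sum|c_j|$.

The norm given by Lemma 2.4 with $\varepsilon=1/2$ therefore satisfies (2.10). By Lemma 2.6, $C_0$ has the FPP. It contains $0$ and $e_1$ and is invariant under every $P_n$. Apply Lemma 2.5 with $u=e_1$. □

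In James' space much more can be arranged. Let $\mathcal J$ be the space of real sequences $x=(x(j))_{j\ge1}$ for which
$$|x|^2=\sup_{0\le i_0<\dots<i_p}\sum_{l=1}^p\big(x(i_l)-x(i_{l-1})\big)^2<\infty,\qquad x(0):=0.$$
This is a standard model of the space of [7], and $\dim\mathcal J^{**}/\mathcal J=1$. The vectors $e_n=\mathbf 1_{[n,\infty)}$ form a monotone boundedly complete basis. Thus $\mathcal J$ is a dual space, and on bounded sets weak\* convergence is coordinatewise convergence.

**Theorem 3.2.** *For $0<\varepsilon\le1/4$ there is a dual norm on $\mathcal J$, with $|x|\le\|x\|\le(1+\varepsilon)|x|$, having the following properties.*

(i) *It is locally uniformly convex and uniformly Gâteaux differentiable.*

(ii) *Every nonempty weak\* compact convex set has the FPP.*

(iii) *The space carries a linear counterexample on its closed unit ball, with $(Ax)(j)=2^{-j}x(j)$ and $f\equiv u=e_1/\|e_1\|$.*

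(iv) *For these data and $x_1=u$, and for arbitrary $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$,*
$$\operatorname{dist}(x_n,F)\ge\frac{\operatorname{dist}(x_1,F)}{1+\varepsilon}\qquad\text{for all }n.$$

*Proof.* Take $X_n=\mathbb Re_n$ and $\varphi(x)=\lim_jx(j)$. The alternating sums in (1.5) have norm $\sqrt{2k}$, so this is a summing decomposition. The notation $x(j)$ agrees with (2.3). The projection $P_n$ replaces the first $n-1$ coordinates by zero, and it is nonexpansive for $|\cdot|$.

Concatenating chains of indices gives $|\Pi_mh+(I-\Pi_m)y|^2\ge|\Pi_mh|^2+|(I-\Pi_m)y|^2$. Hence, for $h\in\mathcal J$ and any bounded coordinatewise null sequence $\{y_n\}$,
$$\limsup_n|h+y_n|^2\ge|h|^2+\limsup_n|y_n|^2. \tag{3.1}$$

We first check that Lemma 2.4 produces dual norms here. We have $|\Pi_m|=1$, $\Pi_m\Sigma_k\subset\Sigma_k$, and $\Pi_md_\nu=d_\nu$ for $\nu<m$. Thus
$$M(\Pi_m^*\psi)^2\le(1+\eta2^{1-m})M(\psi)^2,$$
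so $\|\Pi_m\|_0\to1$. If $z_n\to z$ coordinatewise, then $\|\Pi_mz\|_0\le\|\Pi_m\|_0\liminf_n\|z_n\|_0$. Letting $m\to\infty$ shows that $\|\cdot\|_0$ is coordinatewise lower semicontinuous. So is the norm (2.9), since the $g_\nu$ are the coordinate functionals.

Let $\|\cdot\|_l$ be the norm of Lemma 2.4 with $\varepsilon/l$ in place of $\varepsilon$, and put
$$\|x\|^2=\sum_{l\ge1}2^{-l}\|x\|_l^2.$$
This is a dual norm with the stated bounds, and every $P_n$ is nonexpansive for it.

(i) Its duality map is a uniformly convergent series on bounded sets, so Lemma 2.1(ii) holds. Suppose that $2\|z\|^2+2\|z_n\|^2-\|z+z_n\|^2\to0$. By (2.8), $\|z_n\|_l\to\|z\|_l$ for each $l$, and therefore $|z_n|\to|z|$. The last sum in (2.9) forces $z_n\to z$ coordinatewise. Now (3.1) gives $|z_n-z|\to0$, which proves local uniform convexity.

(ii) We use an asymptotic radius argument in the tradition of [9]. Let $D$ be weak\* compact and convex, and let $U:D\to D$ be nonexpansive. Take an approximate fixed point sequence with $z_n\to w$ coordinatewise and $|z_n-w|\to\rho$. The invariant set
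$$K=\{z\in D:\limsup_n\|z_n-z\|\le5\rho/4\}$$
contains $w$. By (3.1), every $z\in K$ satisfies $|z-w|^2+\rho^2\le25\rho^2/16$, that is, $|z-w|\le3\rho/4$. In particular $|Uw-w|\le3\rho/4$.

An approximate fixed point sequence in $K$ gives new data $w',\rho'$. Another application of (3.1) yields
$$|w'-w|^2+\rho'^2\le(3\rho/4)^2.$$
On iterating, the radii decrease geometrically and the points converge to a fixed point of $U$.

(iii) The unit ball is weak\* compact and invariant under the $P_n$. Apply (i), (ii) and Lemma 2.5(i).

(iv) By Lemma 2.5(ii), $\|x_n\|\ge|\varphi(x_n)|=1/\|e_1\|\ge1/(1+\varepsilon)$. Also $F=\{0\}$ and $\|x_1\|=1$. □

*Remark 3.3.* The proof in [6] breaks down at the set $K$ of minimizers in its formula (3.13). The FPP of $C$ does not provide a fixed point in $K$. Theorem 3.2 shows that the statement is not repaired by also assuming the FPP for all closed balls and all weakly compact convex sets. Our examples do not address the stronger assumption that *every* bounded closed convex subset of $C$ has the FPP, since the slice $\{x\in C:\varphi(x)=\varphi(u)\}$ fails it.

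We next show that condition (1.5) is forced by the smoothness of the norm.

**Theorem 3.4.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ has property* (A).

(b) *Some closed subspace of $X$, in some equivalent norm, carries a linear counterexample.*

(c) *Some closed subspace $E$ of $X$ has an equivalent uniformly Gâteaux differentiable norm, a linear nonexpansive $T:E\to E$, and a point $u$ such that $R_\lambda u$ does not converge as $\lambda\to\infty$.*

*Proof.* (a)⇒(b). Take an alternating null sequence with no weakly convergent subsequence. By (1.5), no subsequence is equivalent to the unit vector basis of $\ell_1$. Rosenthal's theorem [14] therefore gives a weakly Cauchy subsequence.

By [15, Proposition 2.2], a weakly Cauchy sequence that is not weakly convergent has a basic subsequence $\{e_n\}$ such that $\sum c_n$ converges whenever $\sum c_ne_n$ does. On its closed span, $\varphi(\sum c_ne_n)=\sum c_n$ is bounded by the uniform boundedness principle. Since (1.5) passes to subsequences, this span has a summing decomposition. Apply Theorem 3.1.

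(b)⇒(c). Take $T=S_r$ and $r_t\equiv r$. Then $x_t=R_{(1-t)/t}u$, where $u$ is the value of $f$.

(c)⇒(a). Put $\lambda_n=2^{n^2}$, $Q_n=R_{\lambda_n}$ and $z_n=Q_nu$. We use repeatedly that
$$I-R_\lambda=\lambda(I-T)R_\lambda,\qquad\|(I-T)R_\lambda\|\le2/\lambda. \tag{3.2}$$

Suppose that a subsequence of $\{z_n\}$ converges weakly to $p$. By (3.2), $Tp=p$ and $u-p$ lies in the closure of the range of $I-T$. Then $R_\lambda u-p=R_\lambda(u-p)\to0$, contrary to (c). So it suffices to prove that $\{z_n\}$ is alternating null.

The operators $Q_n$ commute, and (3.2) gives
$$\|Q_{m+1}(I-Q_n)\|\le2\lambda_n/\lambda_{m+1}\le4^{-m}\qquad(n\le m).$$
Fix $\psi\in E^*$ with $\|\psi\|\le1$, and put $\psi_n=Q_n^*\psi$. It follows that
$$\|\psi_{m+1}\|\le\tfrac12\|\psi_n+\psi_m\|+4^{-m}\qquad(n\le m). \tag{3.3}$$
In particular, $b_n=\|\psi_n\|+\sum_{i\ge n}4^{-i}$ is nonincreasing, and $0\le b_n\le4/3$.

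Write $\Delta(\chi,\chi')=\max\{\|\chi\|,\|\chi'\|\}-\frac12\|\chi+\chi'\|\ge0$. By (3.3),
$$\Delta(\psi_n,\psi_m)\le b_n-b_{m+1}+2^{-m}\qquad(n<m).$$
Thus, for all $n_1<\dots<n_{2k}$,
$$\sum_{j=1}^k\Delta(\psi_{n_{2j-1}},\psi_{n_{2j}})\le3. \tag{3.4}$$

Let $\varepsilon>0$. By Lemma 2.1(iii), there is $\delta>0$ such that $|(\chi-\chi')(u)|\le\varepsilon$ whenever $\|\chi\|,\|\chi'\|\le1$ and $\Delta(\chi,\chi')\le\delta$. At most $3/\delta$ terms of (3.4) exceed $\delta$. Since $\psi_n(u)=\psi(z_n)$, taking the supremum over $\psi$ gives
$$\Big\|\sum_{j=1}^{2k}(-1)^jz_{n_j}\Big\|\le k\varepsilon+\frac{6\|u\|}\delta.$$
This proves (1.5). □

**Corollary 3.5.** *Let $E$ be strictly convex with uniformly Gâteaux differentiable norm, and suppose that $E$ fails property* (A). *Let $A_i$ be the restrictions to $C$ of linear m-accretive operators whose resolvents preserve $C$. Then $F\neq\emptyset$, and under (1.4) both schemes converge strongly to a point of $F$, for every contraction $f:C\to C$.*

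*Proof.* The map $T=S_r$ is linear and nonexpansive on $E$. By Theorem 3.4, $R_\lambda u$ converges for every $u$. For $u\in C$, the limit lies in $C\cap\operatorname{Fix}(T)$, which equals $F$ by [6, Lemma 2.6] applied on $E$. Now use Lemma 2.3. □

A space has the *alternating Banach–Saks property* if each bounded sequence has a subsequence $\{y_j\}$ with $k^{-1}\sum_{j\le k}(-1)^jy_j\to0$. By [1], this holds exactly when the space has no $\ell_1$ spreading model. In particular, it holds in every space of nontrivial type. The next corollary covers nonlinear operators as well.

**Corollary 3.6.** *Let $X$ have a basis and the alternating Banach–Saks property. Then Statement HW holds for every equivalent norm on $X$ if and only if $X$ is reflexive.*

*Proof.* Lemma 2.3 covers the reflexive case. If $X$ is not reflexive, it has a nonshrinking basis by Zippin's theorem [21]. Hence there are $\varphi\in X^*$ and a bounded block sequence $\{e_n\}$ with $\varphi(e_n)=1$.

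We make a standard extraction (compare [1, 8]). By Ramsey's theorem and diagonalization, pass to a subsequence such that, for each $k$, the norms of the sums in (1.5) with $n_1\ge\sqrt k$ differ by at most $1$. Any alternating sum of length $2k$ becomes one of these after deleting its first $2\lceil\sqrt k\rceil$ terms and appending as many new ones. So all alternating sums of length $2k$ have the same norm up to $O(\sqrt k)$. The alternating Banach–Saks property now gives (1.5).

Group the basis vectors into consecutive blocks $X_n\ni e_n$ and apply Theorem 3.1. □

**Corollary 3.7.** *Every separable Banach space containing $c_0$ has an equivalent norm for which Statement HW is false.*

*Proof.* The space $c$, which is isomorphic to $c_0$, has the summing decomposition given by $e_n=\mathbf 1_{[n,\infty)}$ and $\varphi=\lim$. Renorm it by Theorem 3.1. By Sobczyk's theorem, the given space is isomorphic to $c\oplus Y$ with $Y$ separable. Give $Y$ a strictly convex, uniformly Gâteaux differentiable norm [2, Section II.6], and take the $\ell_2$-sum. Keep the same domain and operators in the first summand. □

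*Remark 3.8.*

(i) Weakly sequentially complete spaces fail (A), by [14]. So do spaces with Kalton's property $\mathcal Q$, by [8, Theorem 4.4], and these include some nonreflexive quasi-reflexive spaces [8]. Thus the dividing line in Theorem 3.4 is neither reflexivity, as it is for the power-bounded operators of [3], nor weak sequential completeness.

(ii) Theorem 3.4 and Corollary 3.5 concern linear operators. We do not claim that failure of (A) implies convergence for nonlinear ones.
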